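# Acyclic Dynamics Identify Causal Variables from Pairs of Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

The variables that describe a scene influence one another, and a learner sees them only through images. We ask when these variables and their causal graph are determined by pairs of consecutive frames, without labels or interventions. Existing guarantees of this kind need independent variables or a rank condition on all mechanisms together, and typically assume smooth scalar variables. We show that acyclicity can take the place of these assumptions.

Suppose that each variable responds to its own previous value, that the influences between variables form an acyclic graph, and that likelihood ratios between transitions are bounded. Then every model with a factorized transition prior that fits the data exactly has a common refinement with the true variables. If no single mechanism can be decomposed, the variables and the graph are identified. The variables may be discrete, continuous or vector-valued, the encoder may be any Markov kernel, and no genericity is assumed. Conversely, every graph with a directed cycle carries a non-identifiable model.

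The guarantee is stable. Any model whose evidence lower bound is nearly optimal stores each causal variable, approximately, in a single latent block. For finite variables, the error is linear in the suboptimality.

## 1 Introduction

### 1.1 Broad Motivation

A useful description of the world is made of parts: a hand, the object it pushes, the shadow that the object casts. Each part changes by its own mechanism, in response to some of the others. A learner that sees only images has to find the parts itself.

Locatello's dissertation [1] marks out two ends of this problem. Factors of variation cannot be identified from i.i.d. images [1, Ch. 8] (see also [2]). They can be identified from pairs of images that share some factors exactly, if the factors are independent, scalar, continuous and rendered by a diffeomorphism [1, Ch. 12]. The dissertation closes by asking when *causal* variables and their nonlinear relations can be learned. It also singles out model selection without labels as a central obstacle. We address both questions in a setting that includes discrete factors, such as those in its benchmarks.

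### 1.2 Summary of Main Results

1. *Which causal graphs guarantee that interacting variables can be recovered by passive observation?*

   Within the class of processes in Section 2, the answer is exactly the acyclic ones. Theorem 1 shows that an exact model can only cut individual variables into conditionally independent pieces and regroup the pieces. Corollary 2 deduces that variables, graph and mechanisms are identifiable. Theorem 4 gives a counterexample on every graph with a cycle.

2. *Does a good value of the training objective certify a good representation?*

   Theorem 5 shows that it does, uniformly over all encoders, decoders, factorized priors and latent dimensions. Theorem 6 gives the optimal linear rate for finite variables.

### 1.3 Relation with Prior Work

**Independent sources.** Temporal dependence identifies smooth nonlinear mixtures of independent scalar processes under non-degeneracy conditions [3, 4, 5, 6]. The sources in these works do not influence each other.

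**Interacting variables.** The closest result is due to Yao, Chen and Zhang [9], who build on nonlinear ICA with auxiliary variables [7, 8]. They also assume that the next values are conditionally independent given the past. They allow cycles, but need smooth scalar variables, a smooth encoder, and *sufficient variability*: $2d$ vector functions formed from second and third derivatives of the log-mechanisms must be linearly independent. Lachapelle et al. [10] combine a variability condition with a graphical criterion and a sparsity constraint on the learned graph. Other results use interventions or multiple environments [11, 12, 13, 14].

**Techniques.** Our first step, that log-likelihood ratios are additive in any conditionally independent representation, is the starting point of [7, 8, 9]. Those works then differentiate or invert a matrix of parameters. We instead follow the complex zeros of Laplace transforms. This method comes from the decomposition theory of probability laws, which also studies components of product measures [15, 16]. The case $h=0$ of our Lemma 9 is of that classical kind. What handles causal influence is the extension to an arbitrary nonlinear term $h$. The rounding step in Theorem 6 borrows from linearity testing [17].

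## 2 Problem Formulation

All spaces are standard Borel. We say that $a$ *determines* $b$ if $b$ is almost surely a measurable function of $a$.

**Generative Model.** Two frames $x,x'$ are rendered independently from latent states $z,z'\in\mathcal Z=\prod_{i=1}^d\mathcal Z_i$:

$$z\sim P,\qquad p(z'\mid z)=\prod_{i=1}^d p_i(z_i'\mid z),\qquad x\sim O(\cdot\mid z),\qquad x'\sim O(\cdot\mid z').\tag{1}$$

▷ Each $\mathcal Z_i$ has a σ-finite reference measure $\lambda_i$ that is not concentrated on one point. We set $\lambda=\bigotimes_i\lambda_i$.

▷ The law $P$ has the same null sets as $\lambda$. The variables may otherwise be arbitrarily dependent.

▷ The *mechanism* $p_i(s\mid z)$ is a strictly positive, jointly measurable density with respect to $\lambda_i$. It depends on $z$ only through $z_i$ and the parents $z_{\mathrm{PA}_i}$, where $i\notin\mathrm{PA}_i$. We list only parents that matter on a non-null set. The *graph* has the edges $k\to i$ for $k\in\mathrm{PA}_i$.

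▷ The state can be read off the frame: for some unknown measurable map $\zeta$ and every $z$, we have $\zeta(x)=z$ almost surely under $O(\cdot\mid z)$. This allows any injective rendering, as well as random backgrounds or colors.

**Assumptions.**

**(A1) Acyclicity.** The graph is acyclic. We order the variables so that $\mathrm{PA}_i\subset\{1,\dots,i-1\}$.

**(A2) Bounded ratios.** For all $i$, $z$ and $\tilde z$, the function $s\mapsto\log p_i(s\mid z)-\log p_i(s\mid\tilde z)$ is bounded. The bound may depend on $z$ and $\tilde z$.

**(A3) Memory.** For all $i$ and all $s\neq t$ in $\mathcal Z_i$, the odds $p_i(s\mid z)/p_i(t\mid z)$ depend on $z_i$. That is, they are not $\lambda$-a.e. equal to a function of $z_{-i}$.

Assumptions (A2) and (A3) concern one mechanism at a time. Assumption (A2) holds automatically for finite variables, and for continuous densities on compact spaces.

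**Learned Models.** A *model* has three parts:

▷ an encoder $q(du\mid x')$, whose code $u=(u_1,\dots,u_m)$ consists of $m$ blocks;

▷ a factorized transition prior $\prod_j\hat p_j(du_j\mid x)$;

▷ a decoder $\hat p(dx'\mid u)$.

These are arbitrary Markov kernels. In particular, the model need not be acyclic or sparse. Its *gap* is

$$\Delta=\mathbb E_x\,D^{KL}\Big(\mathbb P(dx'\mid x)\,q(du\mid x')\ \Big\|\ \prod_j\hat p_j(du_j\mid x)\ \hat p(dx'\mid u)\Big).\tag{2}$$

When the densities and expectations exist, $\Delta$ equals the data-dependent constant $\mathbb E\log\mathbb P(x'\mid x)$ minus the evidence lower bound (ELBO)

$$\mathbb E\log\hat p(x'\mid u)-\mathbb E\,D^{KL}\Big(q(\cdot\mid x')\,\Big\|\,\prod_j\hat p_j(\cdot\mid x)\Big).$$

A model is *exact* if $\Delta=0$. Every invertible encoder whose blocks are conditionally independent given $x$ yields an exact model. So does every process of the form (1) that generates the data, whatever its graph.

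## 3 Can We Identify Interacting Variables?

Our main result describes the codes of all exact models.

**Theorem 1 (Common refinement).** *Assume (A1)–(A3), and let $u$ be the code of an exact model. There are random variables $a_{ij}$, for $i\in[d]$ and $j\in[m]$, such that $a_{ij}$ is a function of $u_j$ and, writing $a_i=(a_{i1},\dots,a_{im})$:*

*(i) the $dm$ variables $a_{ij}$ are conditionally independent given $z$;*

*(ii) $a_i$ determines $z_i'$;*

*(iii) the conditional law of $a_i$ given $(z,z')$ depends only on $z_i'$.*

*Proof sketch.* Changing $z_i$ alone changes the log-likelihood of $z'$ by a function $g(z_i')+h(z_{i+1}',\dots,z_d')$. In an exact model this change is a sum of functions of single blocks. We want the same for $g$ alone. The difficulty is that later variables may themselves be spread over several blocks, so the nonlinear term $h$ has no evident reason to be such a sum. We show that every complex zero of the Laplace transform of $g$ survives conditioning on the pieces of the later variables. A theorem of Krein then forces $g$ to be independent of these pieces, which removes $h$. Induction from $i=d$ down to $i=1$ completes the argument. □

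The only remaining ambiguity concerns one variable at a time: what we called a variable might really be two.

**Definition (Prime mechanism).** Consider a pair $(a,b)$ that is generated from $z_i'$ by a Markov kernel, determines $z_i'$, and has conditionally independent entries given $z$. Mechanism $i$ is *prime* if, for every such pair, one of $a$ and $b$ already determines $z_i'$.

**Corollary 2 (Identifiability).** *Assume (A1)–(A3) and that all mechanisms are prime.*

*(a) For every exact model there is a map $\pi:[d]\to[m]$ such that $u_{\pi(i)}$ determines $z_i'$. The law of $u_j$ given $z'$ depends only on the variables $z_i'$ with $\pi(i)=j$.*

*(b) Suppose that a second process satisfies the same assumptions and generates the same law of $(x,x')$. Then it has the same variables, up to a permutation and an a.e. invertible transformation of each. Under this correspondence, the graphs and mechanisms agree.*

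**Discussion.**

▷ Primality is necessary for (a). Otherwise we could output $a$, $b$ and the remaining variables as separate blocks.

▷ A model can always merge several variables into one block. By (a), at most $d$ blocks depend on $x$, and if $d$ of them do, each holds exactly one variable.

▷ If $u$ is a function of $z'$, then (iii) makes $a_i$ a function of $z_i'$. It then suffices to test primality on deterministic pairs $(a,b)$. This test is always passed by a variable with a prime number of values.

▷ Theorem 1 does not assume primality, and variables may be vectors. On a graph with cycles it therefore applies to the strongly connected components, whenever these satisfy (A3).

**Which Mechanisms Are Prime?** There is a simple sufficient condition. For $s,s',t,t'\in\mathcal Z_i$, let

$$\chi_i(z)=\frac{p_i(s\mid z)\,p_i(s'\mid z)}{p_i(t\mid z)\,p_i(t'\mid z)}.$$

Call mechanism $i$ *rigid* if $\chi_i$ depends on $z_i$, in the sense of (A3), whenever $\{s,s'\}\neq\{t,t'\}$ as multisets. This case has an elementary proof that does not need bounded ratios.

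**Proposition 3.** *A rigid mechanism satisfies (A3) and is prime. If all mechanisms are rigid, Corollary 2 holds without (A2).*

The following mechanisms are rigid. The first three also satisfy (A2).

▷ *Binary variables* satisfying (A3). Here $\chi_i$ is a nonzero integer power of the odds.

▷ *Sparse changes.* A finite variable keeps its value with a fixed probability in $(0,1)$, and is otherwise redrawn from a positive law that depends on its parents. Let $n_c$ be the multiplicity of $c$ in $\{s,s'\}$ minus that in $\{t,t'\}$. Up to a function of the parents, $\log\chi_i$ is a positive multiple of $n_{z_i}$, which takes both signs.

▷ *Laplace or Student noise*, $z_i'=\mu_i(z)+\varepsilon_i$ on $\mathbb R^d$, where $\mu_i$ is continuous and maps onto $\mathbb R$ as $z_i$ varies. As a function of $\mu_i$, the ratio $\chi_i$ is constant only if the kinks, or the complex poles, of its numerator and denominator coincide.

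▷ *Gaussian noise with varying scale*, $z_i'\sim\mathcal N(\mu_i(z),\sigma_i^2(z))$, if every nontrivial linear combination of $\mu_i/\sigma_i^2$ and $1/\sigma_i^2$ depends on $z_i$. Indeed, $s+s'$ and $s^2+s'^2$ determine $\{s,s'\}$.

**Comparison with Previous Results.** For smooth scalar mechanisms, acyclicity can often be used to verify the condition of [9]. In those cases, what we add is that the encoder is unrestricted. That condition cannot be formulated for discrete variables. It also fails for every generalized linear mechanism $p_i(s\mid z)\propto e^{\theta_i(z)s}$, because the required third derivatives vanish. Theorem 1 covers such mechanisms on any bounded set, including binomial counts and truncated Gaussians, as soon as $\theta_i$ depends on $z_i$. They need not be rigid.

## 4 Are the Assumptions Necessary?

**Theorem 4 (Feedback).** *For every graph on $[d]$ with a directed cycle, there is a process on $\{0,1,2\}^d$ with exactly this graph that satisfies (A2) and (A3), has prime mechanisms, and is not identifiable. Precisely, there are a permutation $\sigma$ of the states and an index $i$ such that $(\sigma z,\sigma z')$ has the law of $(z,z')$, and no single coordinate of $\sigma z'$ determines $z_i'$.*

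The renderings $O(\cdot\mid z)$ and $O(\cdot\mid\sigma z)$ thus give the same data. Even knowing the graph and the mechanisms would not help.

**Bounded Ratios.** Without (A2), additive Gaussian noise can be rotated. Excluding Gaussians does not repair this. Let $z_1',z_2'$ be exponential with rates $z_1,z_2$, so that (A1) and (A3) hold. The blocks $\min(z_1',z_2')$ and $z_1'-z_2'$ determine $z'$ and are independent for all rates, by the classical memoryless property. A function of either block that is also a function of $z_1'$ is constant. Hence the conclusion of Theorem 1 fails.

**Memory.** If the mechanisms ignore $z$, then (A1) and (A2) hold and the frames are independent. This is the impossible case of [1, Ch. 8].

## 5 Can We Select Models Without Labels?

Trained models are never exact. Since we place no restriction on the encoder, it is not obvious that nearly exact models resemble exact ones.

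**Theorem 5 (Stability).** *Assume (A1)–(A3) and that all mechanisms are prime. Consider any sequence of models, with any finite numbers of blocks, such that $\Delta_n\to0$. There are assignments $\pi_n$ of variables to blocks such that:*

*(a) for every $i$ and every bounded measurable $f$,*

$$\mathbb E\big(f(z_i')-\mathbb E[f(z_i')\mid u_{\pi_n(i)}]\big)^2\to0;$$

*(b) the blocks outside the range of $\pi_n$, taken together, are asymptotically independent of $x$ in total variation.*

**Theorem 6 (Linear rate).** *Assume in addition that each $\mathcal Z_i$ is finite, with counting measure. There is a constant $C$, depending only on the law of $(z,z')$, such that every model admits an assignment $\pi$ and functions $\varphi_i$ with*

$$\mathbb P\big(z_i'\neq\varphi_i(u_{\pi(i)})\ \text{for some } i\big)\le C\,\Delta.$$

*The linear dependence on $\Delta$ cannot be improved.*

**Implications.** Ranking models by the ELBO is the same as ranking them by $\Delta$, and needs no labels. Among nearly optimal models, one should prefer those with the most blocks that depend on the previous frame. By Theorem 5(b), if $d$ blocks stay bounded away from independence of $x$, then $\pi_n$ is eventually injective. For a different objective on pairs, [1, Ch. 12] observed empirically that the training loss predicts disentanglement. Theorems 5 and 6 are guarantees of that kind.

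## 6 Proofs

Identities between random variables and between σ-algebras hold up to null sets. We write $y$ for the next state $z'$.

### 6.1 From the Gap to Likelihood Ratios

Let $\bar q(du\mid y)=\int q(du\mid x')\,O(dx'\mid y)$, and let $\kappa(dy\mid u)$ be the image of the decoder under $\zeta$. Define

$$Q_z(dy,du)=p(y\mid z)\,\lambda(dy)\,\bar q(du\mid y),\qquad M_z(dy,du)=\prod_jQ_{z,j}(du_j)\ \kappa(dy\mid u),$$

where $Q_{z,j}$ is the law of $u_j$ under $Q_z$. Set $\delta(z)=D^{KL}(Q_z\|M_z)$.

Mapping $x'$ to $\zeta(x')$ can only decrease the divergence in (2). By the chain rule, so can replacing $\hat p_j$ with the marginal $Q_{z,j}$. Hence

$$\mathbb E\,\delta(z)\le\Delta.\tag{3}$$

For the same reason, merging blocks does not increase $\delta(z)$.

Given a reference state $z^\circ$, write $Q=Q_{z^\circ}$, $M=M_{z^\circ}$ and $\nu=p(\cdot\mid z^\circ)\lambda$. Put

$$\ell^z(y)=\log\frac{p(y\mid z)}{p(y\mid z^\circ)}=\sum_i\ell_i^z(y_i),\qquad b_j^z(u_j)=\log\frac{dQ_{z,j}}{dQ_{z^\circ,j}}(u_j).$$

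Then $Q_z=e^{\ell^z}Q$ and $M_z=e^{\sum_jb_j^z}M$. In particular,

$$\delta(z)=\delta(z^\circ)=0\quad\Longrightarrow\quad Q=M\ \text{ and }\ \ell^z(y)=\sum_jb_j^z(u_j).\tag{4}$$

Under (A2), $K_z=\sup|\ell^z|$ is finite. Since $e^{b_j^z}=\mathbb E_Q[e^{\ell^z}\mid u_j]$, we also have $|b_j^z|\le K_z$.

**Lemma 7.** *Under (A2),*

$$\mathbb E_M\Big(1-e^{(\sum_jb_j^z-\ell^z)/2}\Big)^2\le2\delta(z^\circ)+2e^{K_z}\delta(z).$$

*Moreover, every event $E$ satisfies $Q(E)\le2M(E)+2\delta(z^\circ)$, and the same holds with $Q$ and $M$ exchanged.*

*Proof.* Identify the measures with their densities relative to a common dominating measure. Squared Hellinger distance is bounded by KL divergence, so $\|\sqrt{Q_z}-\sqrt{M_z}\|_2^2\le\delta(z)$. The first claim follows from

$$\sqrt M\,\Big(1-e^{(\sum_jb_j^z-\ell^z)/2}\Big)=\big(\sqrt M-\sqrt Q\big)+e^{-\ell^z/2}\big(\sqrt{Q_z}-\sqrt{M_z}\big).$$

The second follows from $|\sqrt{Q(E)}-\sqrt{M(E)}|\le\|\sqrt Q-\sqrt M\|_2$. □

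### 6.2 Key Lemmas

We use two classical results on entire functions.

▷ *Krein's theorem* [18, Ch. 6]. Let $R\not\equiv0$ be entire. Suppose that on each of the half-planes $\operatorname{Re}t>0$ and $\operatorname{Re}t<0$, it is a quotient of two bounded analytic functions. Then $R$ has finite exponential type, equal to $\max_\pm\limsup_{r\to\infty}r^{-1}\log|R(\pm r)|$.

▷ *Phragmén–Lindelöf* [19, Ch. 6]. An entire function of exponential type zero that is bounded on a line is constant.

**Lemma 8.** *Let $g$ be a bounded real random variable and $E$ an event. Set $G(t)=\mathbb E\,e^{tg}$ and $G_E(t)=\mathbb E[\mathbf 1_Ee^{tg}]$ for $t\in\mathbb C$. If $G_E/G$ extends to an entire function, then $E$ is independent of $g$.*

*Proof.* We may assume $\mathbb P(E)>0$. Let $R=G_E/G$ and $|g|\le c$. The functions $e^{-ct}G$ and $e^{-ct}G_E$ are bounded on the right half-plane. The functions $e^{ct}G$ and $e^{ct}G_E$ are bounded on the left one. So Krein's theorem applies.

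On the real axis we have $0\le R\le1$. Therefore $R$ has type zero, and it is constant by Phragmén–Lindelöf. Thus $G_E=\mathbb P(E)\,G$, which proves independence. □

Now let $u_1,\dots,u_m$ be independent. Call a bounded real random variable $f$ *additive* if it is a sum of bounded functions of single blocks. Equivalently,

$$f=\sum_jf^{(j)},\qquad\text{where }f^{(j)}=\mathbb E[f\mid u_j]-\big(1-\tfrac1m\big)\mathbb Ef.$$

The maps $f\mapsto f^{(j)}$ are linear and continuous in $L^2$. So a bounded variable that is an $L^2$ limit of additive variables is additive.

**Lemma 9.** *Let $F$ be a countable family of additive variables, and let $\mathcal C_j=\sigma(f^{(j)}:f\in F)$. Let $g$ and $h$ be bounded, with $g$ independent of $\sigma(F)$ and $h$ measurable with respect to $\sigma(F)$. If $g+h$ is additive, then $g$ is additive, and $g^{(j)}$ is independent of $\mathcal C_j$ for every $j$.*

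*Proof.* Let $b=g+h$, $G(t)=\mathbb E\,e^{tg}$ and $\mathcal C=\bigvee_j\mathcal C_j$. Note that $\sigma(F)\subset\mathcal C$.

**Step 1: the zeros of $G$ are shared among the blocks.** For $f$ in the real linear span of $F$, let $H_j(t,f)=\mathbb E\exp(tb^{(j)}+f^{(j)})$. Using first the independence of the blocks, and then that of $g$ and $\sigma(F)$,

$$\prod_jH_j(t,f)=\mathbb E\,e^{tb+f}=G(t)\,\mathbb E\,e^{th+f}.\tag{5}$$

All these functions are entire in $t$. Let $t_0$ be a zero of $G$ of order $n$. Let $n_j\ge0$ be the smallest order to which $H_j(\cdot,f)$ vanishes at $t_0$, as $f$ ranges over the span of $F$. It is finite because $H_j(0,f)>0$. Say it is attained at $f_j$.

On the finite-dimensional span of $f_1,\dots,f_m$, each map $f\mapsto\partial_t^{n_j}H_j(t_0,f)$ is real-analytic and not identically zero. Hence all $m$ maps are nonzero at some common $f$. For this $f$, the left side of (5) vanishes to order exactly $\sum_jn_j$. Therefore $\sum_jn_j\ge n$.

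**Step 2: the zeros survive conditioning.** For $k<n_j$ and all $f$ in the span of $F$,

$$\mathbb E\big[(b^{(j)})^ke^{t_0b^{(j)}}\,e^{f^{(j)}}\big]=0.$$

The variables $e^{f^{(j)}}$ are bounded, include the constant $1$, are closed under products, and generate $\mathcal C_j$. The monotone class theorem gives $\mathbb E[(b^{(j)})^ke^{t_0b^{(j)}}\mid\mathcal C_j]=0$ for $k<n_j$.

By independence of the blocks,

$$\mathbb E[b^ke^{t_0b}\mid\mathcal C]=\sum_{k_1+\dots+k_m=k}\binom{k}{k_1,\dots,k_m}\prod_j\mathbb E\big[(b^{(j)})^{k_j}e^{t_0b^{(j)}}\mid\mathcal C_j\big].$$

If $k<n$, every term has some $k_j<n_j$, so the sum is zero. Since $g=b-h$ and $h$ is $\mathcal C$-measurable, the binomial formula gives $\mathbb E[g^ke^{t_0g}\mid\mathcal C]=0$ for all $k<n$.

Thus, for every $E\in\mathcal C$, the function $G_E$ vanishes at each zero of $G$ to at least the same order. By Lemma 8, $g$ is independent of $\mathcal C$.

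**Step 3: conclusion.** Conditioning $b=g+h$ on $\mathcal C$ gives

$$h=\sum_j\mathbb E[b^{(j)}\mid\mathcal C_j]-\mathbb Eg.$$

So $h$ is additive, and hence so is $g$. For real $t$ we now have

$$\prod_j\mathbb E[e^{tg^{(j)}}\mid\mathcal C_j]=\mathbb E[e^{tg}\mid\mathcal C]=G(t).$$

The logarithms of the factors are bounded and independent, and their sum is constant. Each therefore has variance zero. As this holds for every real $t$, the variable $g^{(j)}$ is independent of $\mathcal C_j$. □

The last lemma passes from two groups of blocks to a single block.

**Lemma 10.** *Let the blocks be independent and $f\in L^2$. For $J\subset[m]$, let $e(J)=\|f-\mathbb E[f\mid u_J]\|_2$. If $\min(e(J),e(J^c))\le\tau$ for every $J$, then $e(\{k\})\le2\tau$ for some $k$.*

*Proof.* Since $e$ decreases as $J$ grows, $e([m])\le\tau$. Let $k\ge1$ be least with $e(\{1,\dots,k\})\le\tau$. By minimality and the hypothesis, $e(\{k,\dots,m\})\le\tau$ as well. By independence, the composition of these two conditional expectations is conditioning on $u_k$. The triangle inequality gives the claim. □

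### 6.3 Proof of Theorem 1

We isolate the statement that we will also apply to limits of models.

**Proposition 11.** *Assume (A1)–(A3). Let $y\sim\nu$ and $u\sim\bar q(\cdot\mid y)$ for some kernel $\bar q$. Suppose that the blocks are independent, and that $\ell^z(y)$ is additive for all $z$ in a $\lambda$-conull set $D$. Then the conclusions of Theorem 1 hold for the code $u\sim\bar q(\cdot\mid z')$.*

Theorem 1 follows by taking $D=\{z:\delta(z)=0\}$ and $z^\circ\in D$. This set is conull by (3), and (4) gives the hypotheses.

*Proof.* We work under the joint law $Q$ of $(y,u)$. Under $Q$, the variables $y_1,\dots,y_d$ are independent. Replacing $\lambda_i$ by an equivalent measure, we may assume that it is a probability measure.

**Step 1: generating families.** Fix $i$. Let $\varpi$ be the law of $w=(z,\tilde z)$, where $z\sim\lambda$ and $\tilde z$ is obtained by redrawing coordinate $i$. For such a pair, put $g_w=\ell_i^z-\ell_i^{\tilde z}$. Almost every $w$ lies in $D^2$. Choose a countable subset $F_i$ of $\{g_w:w\in D^2\}$ that is dense in it for the norm of $L^2(\lambda_i)$.

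Every $g_w$ with $w\in D^2$ is then $\sigma(F_i)$-measurable. So are the functions

$$s\mapsto\int_W\arctan g_w(s)\,\varpi(dw),$$

where $W$ ranges over a countable generating algebra. By (A3), for $s\neq t$ we have $g_w(s)\neq g_w(t)$ with positive $\varpi$-probability. These countably many functions therefore separate the points of $\mathcal Z_i$, and hence generate its Borel σ-algebra. Viewing $F_i$ as a family of functions of $y_i$, we obtain $\sigma(F_i)=\sigma(y_i)$.

**Step 2: the families are additive.** We use downward induction on $i$. Let $g=g_w\in F_i$. The states $z,\tilde z$ differ only in coordinate $i$, which enters no mechanism $k<i$. Hence

$$\ell^z-\ell^{\tilde z}=g(y_i)+h(y_{i+1},\dots,y_d),$$

with $g$ and $h$ bounded, and $h=0$ if $i=d$. The left side is additive. The family $F=\bigcup_{k>i}F_k$ is additive by induction, and it generates $\sigma(y_{i+1},\dots,y_d)$. Lemma 9 shows that $g$ is additive.

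**Step 3: the pieces are independent.** Define $a_{ij}=(g^{(j)})_{g\in F_i}$, which is a function of $u_j$. The tuple $a_i$ determines every $g\in F_i$, and hence $y_i$. This proves (ii), because the law of $(z',u)$ is equivalent to $Q$.

Apply Lemma 9 with $F=\bigcup_{k\neq i}F_k$, with $h=0$, and with $g$ any finite linear combination of elements of $F_i$. It shows that every finite linear combination of the entries of $a_{ij}$ is independent of $(a_{kj})_{k\neq i}$. By the Cramér–Wold theorem, so is $a_{ij}$ itself. This holds for every $i$, and different blocks are independent. Hence all the $a_{ij}$ are independent under $Q$.

In particular, $(a_i,y_i)$ is independent of $y_{-i}$. So the law of $a_i$ given $y$ depends only on $y_i$. Since the code is independent of $z$ given $z'$, this proves (iii).

**Step 4: independence at every state.** Let $z\in D$. Condition the identity $\sum_k\ell_k^z(y_k)=\sum_j(\ell^z)^{(j)}$ on $a_i$. By Step 3,

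$$\ell_i^z(y_i)=\text{const}+\sum_j\mathbb E\big[(\ell^z)^{(j)}\mid a_{ij}\big].$$

So $e^{\ell^z}$ is a product of functions of single variables $a_{ij}$. These variables therefore remain independent under $Q_z=e^{\ell^z}Q$, which proves (i). □

### 6.4 Proof of Corollary 2

By Theorem 1, the pair formed by $a_{i1}$ and $(a_{i2},\dots,a_{im})$ is of the kind considered in the definition of primality. So one of its entries determines $z_i'$. Repeating this argument, a single $a_{ij}$ determines $z_i'$, and we set $\pi(i)=j$.

Under $Q$, the block $u_j$ determines the variables assigned to it. It is independent of all other variables, because these are functions of other blocks. This proves (a).

For (b), each process yields an exact model for the other. Let $\hat z'$ be the next state of the second process. By (a), $z_i'$ is a function of $\hat z'_{\pi(i)}$, which is in turn a function of $z'_{\hat\pi(\pi(i))}$. The law of $z'$ is equivalent to a product of non-degenerate measures, so $\hat\pi(\pi(i))=i$. By symmetry, $\pi$ is a bijection, and $z_i'$ and $\hat z'_{\pi(i)}$ determine each other.

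The laws of $x$ and $x'$ are equivalent, so the same functions relate the variables in the first frame. The two latent pairs thus correspond coordinate by coordinate, and so do their mechanisms and parent sets. □

### 6.5 Proof of Proposition 3

Taking $s'=t'$ in the definition of rigidity gives (A3).

Suppose that all mechanisms are rigid and the model is exact. Choose $z^\circ$ with $\delta(z^\circ)=0$, and divide the blocks into two groups $a$ and $b$. Draw independent copies $a_1,a_2,a_3$ and $b_1,b_2,b_3$ from their laws under $Q$. Then draw the entries $y^{kl}\sim\kappa(\cdot\mid a_k,b_l)$ of a $3\times3$ matrix independently.

Fix a $2\times2$ submatrix. By (4) and Fubini's theorem, almost surely the alternating sum of $\ell^z$ over it vanishes for a.e. $z$. Thus $\prod_i\chi_i$ is a.e. constant, where $\chi_i$ is formed from the $i$-th coordinates of the two diagonals.

Suppose that these diagonals differ as multisets in some coordinate, and let $i$ be the largest one. Then $\chi_k=1$ for $k>i$, and $\chi_k$ does not involve $z_i$ for $k<i$. This contradicts rigidity. Hence, in each coordinate $i$, every $2\times2$ submatrix has constant rows or constant columns.

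If $y_i^{13}\neq y_i^{23}$, then row 3 differs in column 3 from one of the other rows. This forces row 3 to be constant. The independent events $\{y_i^{13}\neq y_i^{23}\}$ and $\{y_i^{31}\neq y_i^{32}\}$ are therefore disjoint, and one of them is null. So $b$ or $a$ determines $y_i$.

Apply Lemma 10 with $\tau=0$ to a bounded Borel injection of $\mathcal Z_i$ into $\mathbb R$. It shows that a single block determines $y_i$. The rest of Corollary 2 follows as in Section 6.4.

Finally, let only mechanism $i$ be rigid, and let $(a,b)$ be as in the definition of primality. For a.e. $z$ and $z^\circ$, the laws of $(a,b)$ given these states are products. Their density ratio $e^{\ell_i^z(y_i)}$ therefore factorizes. The same matrix argument, for the single coordinate $i$, shows that $a$ or $b$ determines $y_i$. □

### 6.6 Proof of Theorem 4

Let $\Gamma$ be a simple directed cycle, and let $i^-$ be the predecessor of $i\in\Gamma$. For $i\notin\Gamma$, read $z_{i^-}$ as $0$. Let $z$ be uniform, and set

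$$p_i(s\mid z)\ \propto\ \exp\Big((z_i-z_{i^-})\,s+\mathbf 1\{s=2\}\sum_{k\in\mathrm{PA}_i}\mathbf 1\{z_k=2\}\Big),\qquad s\in\{0,1,2\}.$$

Every parent matters, and (A2) and (A3) hold.

To check primality, take $(a,b)$ as in the definition. Compare the state $0$ with the state whose only nonzero entry is $z_i=1$. The log-likelihood ratio of mechanism $i$ is $y_i$ plus a constant. So, given $z=0$, the uniform variable $y_i$ is the sum of a function of $a$ and an independent function of $b$. If neither were constant, each would take two values at distance one. Then $1+t+t^2$ would have real roots, which is false. Hence $a$ or $b$ determines $y_i$.

Let $\sigma$ exchange the patterns $z_\Gamma=(0,\dots,0)$ and $z_\Gamma=(1,\dots,1)$, keeping the coordinates outside $\Gamma$ and fixing all other states. It preserves each $z_i-z_{i^-}$ and each $\mathbf 1\{z_k=2\}$, so $p(y\mid\sigma z)=p(y\mid z)$. Since $\sum_{i\in\Gamma}(z_i-z_{i^-})=0$, we also have $p(\sigma y\mid z)=p(y\mid z)$. Thus $\sigma$ preserves the law of the pair.

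Fix $i\in\Gamma$, and let $y$ have $y_i=0$ and all other entries equal to $2$. Then $\sigma y=y$. In coordinate $i$, this agrees with the image of the all-one state. In every other coordinate, it agrees with the image of the all-two state. So no coordinate of $\sigma z'$ determines $z_i'$. □

### 6.7 Proof of Theorem 5

Fix Borel injections $\iota_i:\mathcal Z_i\to[0,1]$. Let $\pi_n(i)$ be a block that predicts $\iota_i(z_i')$ with the least mean squared error. It suffices to prove the claims along a further subsequence of any given subsequence. By (3), we may therefore assume that $\delta_n(z)\to0$ for all $z$ in a conull set $D$.

Fix $z^\circ\in D$, with corresponding measures $Q^n$ and $M^n$. Their total variation distance tends to zero. The law of $(z',u)$ has a positive density with respect to $Q^n$ that is a function of $y$ and does not depend on $n$. So convergence to zero in probability means the same under all three laws.

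**Step 1: two groups.** Fix $i$, and let $e_n(J)$ be as in Lemma 10, for $f=\iota_i(y_i)$ under $M^n$. We claim that

$$\max_J\min\big(e_n(J),e_n(J^c)\big)\to0.$$

Suppose instead that $e_n(J_n)$ and $e_n(J_n^c)$ are at least $\varepsilon>0$ along a subsequence. Merge the blocks into these two groups.

Choose states $z^1,z^2,\dots\in D$ such that the $\ell^{z^r}$ are dense in $\{\ell^z:z\in D\}$ for the norm of $L^2(\nu)$. For $j=1,2$, let $\beta_j^n=(b_j^{z^r})_r$ be the sequence of log-ratios of the merged model. It takes values in the compact set $\prod_r[-K_{z^r},K_{z^r}]$.

Pass to a subsequence along which the law under $Q^n$ of

$$\big((\iota_k(y_k))_k,\ (\ell^{z^r}(y))_r,\ \beta_1^n,\ \beta_2^n\big)$$

converges weakly. The joint law of the first two entries does not depend on $n$. The limit therefore has the same form, for some $y\sim\nu$ and some $\beta_1,\beta_2$.

The merged divergences tend to zero on $D$. So $\beta_1$ and $\beta_2$ are independent, and Lemma 7 gives $\ell^{z^r}(y)=\beta_{1,r}+\beta_{2,r}$ for all $r$. By density, $\ell^z(y)$ is additive in $(\beta_1,\beta_2)$ for every $z\in D$.

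Apply Proposition 11 to the conditional law of $(\beta_1,\beta_2)$ given $y$. By primality, one of the two, say $\beta_1$, determines $y_i$. There is then a continuous function $\varphi$ with $\|\iota_i(y_i)-\varphi(\beta_1)\|_2<\varepsilon$. By weak convergence,

$$\limsup_n\|\iota_i(y_i)-\varphi(\beta_1^n)\|_{L^2(Q^n)}<\varepsilon,$$

and the same holds under $M^n$. Since $\beta_1^n$ is a function of $u_{J_n}$, this is a contradiction.

**Step 2: part (a).** Step 1 and Lemma 10 prove (a) for $f=\iota_i$, and hence for continuous functions of $\iota_i$. These are dense in $L^2$ of the law of $z_i'$, which proves (a) in general.

**Step 3: part (b).** Let $v_n$ collect the unassigned blocks. By (a), any product of bounded functions of single $y_i$ is approximated in $L^1(Q^n)$ by uniformly bounded functions of the assigned blocks. Under $M^n$, those blocks are independent of $v_n$. Hence

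$$\big\|\mathbb E_{Q^n}[\psi(y)\mid v_n]-\mathbb E_\nu\psi\big\|_{L^1(Q^n)}\to0$$

for every such product $\psi$. By linearity and density, this holds for all $\psi\in L^1(\nu)$.

Taking $\psi=e^{\ell^z}$ shows that the total variation distance between the laws of $v_n$ given $z$ and given $z^\circ$ tends to zero. Dominated convergence in $z$ proves (b). □

### 6.8 Proof of Theorem 6

All implied constants depend only on the law of $(z,z')$. By (3), $\delta(z)=O(\Delta)$ for every $z$. Fix $z^\circ$, and define

$$\Phi_i(y_i)=(\ell_i^z(y_i))_{z\in\mathcal Z},\qquad\Phi_S=\sum_{i\in S}\Phi_i,\qquad\Phi=\Phi_{[d]}.$$

Let $V_S$ be the finite range of $\Phi_S$, and let $V=V_{[d]}$.

**Step 1: translates.** We claim that $\Phi$ is injective, and that

$$c+V_S\subset V\quad\Longrightarrow\quad c\in V_{S^c}.\tag{6}$$

Let $T_i$ be the linear map that lists the differences between entries indexed by states differing only in coordinate $i$. By (A1), $T_i\Phi_k=0$ for $k<i$. By (A3), $T_i\Phi_i$ is injective. So $y_d,\dots,y_1$ can be recovered from $\Phi(y)$ in this order.

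For (6), write $c+\Phi_S(s)=\Phi(w(s))$ for each $s\in\prod_{i\in S}\mathcal Z_i$. We show by downward induction that $w_i(s)=s_i$ for $i\in S$, and that $w_i$ is constant for $i\notin S$. Applying $T_i$ and using the induction hypothesis gives

$$T_i\Phi_i(w_i(s))=c'+\mathbf 1\{i\in S\}\,T_i\Phi_i(s_i),$$

where $c'$ does not depend on $s$. If $i\notin S$, then $w_i$ is constant. If $i\in S$, translation by $c'$ maps the finite range of $T_i\Phi_i$ into itself. So $c'=0$ and $w_i(s)=s_i$. It follows that $c=\Phi_{S^c}(w_{S^c})$.

**Step 2: rounding.** Merge the blocks into any two groups $u_1,u_2$, and work under the corresponding measure $M$. Write $b_j=(b_j^z)_z$. Choose $\eta>0$ such that every nonzero element of $V+V-V-V$ has norm greater than $4\eta$. Let $\Psi(u_1,u_2)$ be a point of $V$ nearest to $b_1(u_1)+b_2(u_2)$.

By Lemma 7, with probability $1-O(\Delta)$ we have $\|b_1+b_2-\Phi(y)\|\le\eta$, and hence $\Psi=\Phi(y)$. Let $\tilde u$ be an independent copy of $u$. With probability $1-O(\Delta)$, the alternating sum of $\Psi$ over the four combinations of $u$ and $\tilde u$ has norm at most $4\eta$, and is therefore zero.

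By averaging, we can fix a value of $\tilde u$ such that the independent variables

$$A=\Psi(u_1,\tilde u_2),\qquad B=\Psi(\tilde u_1,u_2)-\Psi(\tilde u_1,\tilde u_2)$$

satisfy $A+B=\Phi(y)$ with probability $1-O(\Delta)$. They take values in the fixed finite sets $V$ and $V-V$.

**Step 3: the likely values.** As $\Delta\to0$, any limit point of the laws of $(A,B)$ is an independent pair whose sum is $\Phi(y)$, with $y\sim\nu$. By Proposition 11 and primality, there is a set $S$ such that, in the limit, $A$ determines $y_S$ and $B$ determines $y_{S^c}$. Then $A-\Phi_S(y_S)=\Phi_{S^c}(y_{S^c})-B$ is independent of itself, so it is a constant.

Let $\gamma=\frac12\min_y\nu(y)$. By compactness, there is $\Delta_0>0$ with the following property. Whenever $\Delta\le\Delta_0$, there are $S$ and $c$ such that $A$ takes each value in $c+V_S$, and $B$ each value in $-c+V_{S^c}$, with probability at least $\gamma$. For $\Delta>\Delta_0$, the theorem is trivial.

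**Step 4: the unlikely values.** If $A\notin c+V_S$, then (6) shows that some value of $B$ in $-c+V_{S^c}$ puts $A+B$ outside $V$. By independence,

$$\gamma\,M(A\notin c+V_S)\le M(A+B\notin V)=O(\Delta).$$

The same argument applies to $B$. Since $\Phi$ is injective, outside an event of probability $O(\Delta)$ we can read $y_S$ from $A$ and $y_{S^c}$ from $B$.

Lemma 7 transfers this bound to $Q$, and from there to the measure $M$ of the unmerged model. The grouping was arbitrary, so Lemma 10 applies to $\iota_i(y_i)$ with $\tau^2=O(\Delta)$. Rounding to the nearest value of $\iota_i$ gives a predictor of $y_i$ from one block, with error probability $O(\Delta)$. We transfer this back to $Q$, and then to the law of $(z',u)$, whose density with respect to $Q$ is bounded. A union bound over $i$ proves the inequality.

**Optimality.** Let the encoder output $z'$ with probability $1-\varepsilon$ and a uniform state otherwise, with one block per coordinate. Use the marginals $Q_{z,j}$ as the prior. Decode by sampling $y$ from its posterior under $Q$ and rendering it.

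The ratio $Q_z/M_z$ is bounded uniformly in $\varepsilon$, and the total variation distance between the two is $O(\varepsilon)$. Hence $\Delta=O(\varepsilon)$. Given $u$, every state has posterior probability $\Omega(\varepsilon)$. So every predictor errs with probability $\Omega(\varepsilon)$. □

## 7 Discussion

We have shown that causal influence between latent variables does not obstruct their recovery from pairs of frames, as long as it is acyclic and each variable responds to its own past. With bounded likelihood ratios, identifiability reduces to a property of each mechanism in isolation. Under the same conditions, a nearly optimal ELBO guarantees that each variable is stored in a single block.

**Limits of this Work.** The state must be recoverable from a frame, which excludes full occlusion. Causal effects act from one frame to the next, and instantaneous effects are not covered. Transition densities must be positive, and changes must be conditionally independent. The model of [1, Ch. 12], in which a fixed number of continuous factors is copied exactly, is therefore not a special case. All results concern population quantities. The constant in Theorem 6 is not explicit and may grow quickly with $d$. Finally, Theorem 4 rules out a guarantee for all mechanisms on a cyclic graph, but particular cyclic models can still be identifiable [9].

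**Open Problems.** It would be valuable to classify the exceptions that arise without (A2), beyond the Gaussian and exponential ones. A second problem is to obtain explicit stability rates for continuous variables. A third is to allow transitions of probability zero, which occur whenever objects can move only a short distance between frames.
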